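# How Much Can Chosen Constraints Improve Clustering in Sparse Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-cluster block model with mean degree $d>1$, at distance $\Delta$ below its detection threshold. Edges of the graph can be labeled with noisy must-link and cannot-link constraints, one answer per edge. Random labeling needs a constraint density of order $\Delta$, and we ask how much is saved by choosing the edges. Let $\mu_2$ and $\mu_4$ be the second and fourth moments of the correlation carried by a labeled edge. If $d\mu_2^2<1$, the best choice made from the graph alone needs density $\Delta/(\log 1/\Delta)^{2+o(1)}$ as $\Delta\to0$. Labeling edges between high-degree nodes attains this rate. If $d\mu_4<1$, even a strategy that adapts to earlier answers saves only a polylogarithmic factor. Both conditions are sharp: when either inequality is strictly reversed, any positive density suffices for the corresponding class of strategies. The lower bounds allow unlimited computation.

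## I. Introduction

The planted bi-partition model is the standard test of whether clusters in a sparse network can be found. Let $d$ be the mean degree, $p_{in}$ the fraction of edges within clusters, and $\lambda=2p_{in}-1$. Better than random accuracy is possible exactly when $d\lambda^2>1$, as predicted in [2] and proved in [3, 4]. When $\Delta=1-d\lambda^2$ is positive, detection needs further information.

Ver Steeg, Galstyan and Allahverdyan [1] supplied this information by labeling random edges with must-link and cannot-link constraints, $\rho$ per node. Their cavity analysis indicates that soft constraints only shift the threshold, while hard constraints remove it once they percolate. They asked whether a non-random selection does better, and noted that a chain of hard constraints works at any density. A chain relies on transitivity, so it fails when constraints can be wrong. We treat that case, keeping the constraints on edges of the graph as in the model of [1]. The soft constraints of [1] are true statements with a finite penalty. Ours are fallible statements, for which a finite penalty is the correct Bayesian weight.

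Random labeling is now understood. The threshold of the labeled block model was conjectured in [5] and proved in [6, 7]. In our notation it gives the critical density $\Delta/(\mu_2-\lambda^2)$. Work on chosen queries has addressed other settings: arbitrary pairs of nodes [8, 9], and exact recovery at logarithmic degree [10, 11]. We know of no earlier lower bound on the number of chosen edges needed at bounded degree.

We find two regimes. For weak constraints, choice helps by only a polylogarithmic factor. If the edges are fixed before any answer is seen, the factor is $(\log1/\Delta)^{2+o(1)}$. Roughly, an edge is worth the product of the sizes of the neighborhoods on its two sides, and each of these can be made logarithmically larger than usual. For strong constraints, an arbitrarily small density removes the threshold. The boundary between the regimes depends on whether the strategy may adapt to the answers.

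Section II defines the model, states the results and introduces the cavity fields. Section III treats weak constraints, Section IV treats strong constraints, and Section V discusses what remains open.

## II. Model

### A. Constraints and strategies

Each of $n$ nodes has an independent uniform spin $\sigma_v=\pm1$. Fix $d>1$ and a law $\mu$ with finite support in $(-1,1)$. For $\Theta\sim\mu$, put $\lambda=\mathbb E\Theta$ and $\mu_j=\mathbb E\Theta^j$. Given the spins, each pair $uv$ is independently an edge with *mark* $\Theta_{uv}=\theta$ with probability
$$\frac dn\,\mu(\theta)\,(1+\theta\sigma_u\sigma_v).\tag{1}$$
Summing over $\theta$ gives the planted bi-partition graph $G$. The graph is visible, and querying an edge reveals its mark.

Every source with finitely many inconclusive answers, whose law depends only on $\sigma_u\sigma_v$, has this form. For example, suppose the source reports $\sigma_u\sigma_v$ with error probability $(1-\kappa)/2$. Then $\mu$ gives mass $(1\pm\lambda\kappa)/2$ to $(\lambda\pm\kappa)/(1\pm\lambda\kappa)$.

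A strategy with budget $\rho$ sees $G$, queries at most $\rho n/2$ edges, and outputs $\hat\sigma\in\{\pm1\}^n$. It may be randomized. It is *non-adaptive* if it chooses all its edges before seeing any answer. It *detects* the clusters if $m=|\sum_v\hat\sigma_v\sigma_v|/n$ does not tend to zero in probability. Let $\rho_{\rm ad}\le\rho_{\rm na}$ be the infimal budgets for detection by arbitrary and by non-adaptive strategies.

**Theorem 1.** Fix $d>1$ and $\pi>0$. Suppose that every atom $\theta$ of $\mu$ has $\mu(\theta)\ge\pi$ and $|\theta|\le1-\pi$, and that $\mu_2-\lambda^2\ge\pi$. There are $c,C,\Delta_0>0$, depending only on $d$ and $\pi$, such that the following hold for $0<\Delta\le\Delta_0$ and $L=\log(1/\Delta)$.

(a) If $d\mu_2^2\le1-\pi$, then
$$c\,\frac{\Delta}{L^2}\le\rho_{\rm na}\le C\,\frac{\Delta(\log L)^2}{L^2}.$$

(b) If $d\mu_4\le1-\pi$, then $\rho_{\rm ad}\ge\Delta/L^{C}$.

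For $\Delta>\Delta_0$, the lower bounds hold with $\Delta_0$ in place of $\Delta$.

**Theorem 2.** If $d\mu_2^2>1$, then $\rho_{\rm na}=0$. If $d\mu_4>1$, then $\rho_{\rm ad}=0$. In both cases the strategies run in polynomial time.

All parameters stay fixed as $n\to\infty$. The symbol $o(1)$ means convergence to zero in probability, and bounds on random quantities are asserted with high probability. Unless stated otherwise, $c$ and $C$ depend only on $d$ and $\pi$.

### B. Local limit and path operators

For a function $z$ on directed edges, write $\langle z\rangle=n^{-1}\sum_ez_e$ and $\|z\|_s=\langle|z|^s\rangle^{1/s}$. The *density* of a set $A$ is $\langle1_A\rangle$.

We use the standard local limit [3, 6]. It is a Poisson($d$) Galton–Watson tree with independent marks of law $\mu$. Given the marks, the products $\sigma_u\sigma_v$ along edges are independent with means $\Theta_{uv}$. The average over nodes of a function of a fixed-radius neighborhood, polynomially bounded in its size, converges in probability to its mean on the tree. For directed edges, $\langle\cdot\rangle$ converges to $d$ times the mean on two such trees joined by an edge.

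A *$j$-path* is a sequence $(e_0,\dots,e_j)$ of consecutive directed edges forming a self-avoiding path. Summing over paths with $e_0=e$, define
$$(P_jz)_e=d^{-j}\sum z_{e_j},\qquad (T_kz)_e=\sum\omega_{e_1}\cdots\omega_{e_{k-1}}z_{e_k},\qquad W_j=P_j1,\qquad W_j^*=P_j^*1.$$
Here $T_0$ is the identity, and adjoints are obtained by reversing edges.

The weight is $\omega=\mu_2$ in the proof of Theorem 1(a), and $\omega_e=\Theta_e^2$ in that of Theorem 1(b). We also use $\omega=1/d$ once. The hypotheses let us fix $\gamma<1$ strictly above $d\,\mathbb E\omega^2$ and $\max\omega^2$ for the weights in use.

**Lemma 1.** Give each edge of the tree a weight $a(\Theta)\in[0,\beta]$, where $\beta<1$ and $d\,\mathbb Ea\le1$. Give each node at depth $i$ a weight $\xi\ge0$, a fixed function of its subtree. Let $X_i$ be the sum, over those nodes, of $\xi$ times the product of edge weights from the root. Put $K=4/(1-\beta)$. If $\mathbb Ee^{t\xi}\le1+t+Kt^2$ for $0\le t\le1/K$, then the same holds for $X_i$.

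*Proof.* By induction and the compound Poisson formula,
$$\mathbb Ee^{tX_i}\le\exp(t+\beta Kt^2)\le1+t+(\beta K+4)t^2=1+t+Kt^2.\qquad\square$$

Taking $a=1/d$ and $\xi=1$ shows that $W_j$ has exponential tails uniformly in $j$. Hence $\|W_j\|_s\le Cs$. By Hölder's inequality, every set $A$ of density at most $\alpha\le1/2$ satisfies
$$\langle1_AW_j\rangle\le C\alpha\log(1/\alpha),\qquad\|1_AW_j\|_2\le C\sqrt\alpha\log(1/\alpha).\tag{2}$$
Riesz–Thorin interpolation between the cases $t=1$ and $t'=\infty$ gives
$$\|P_jz\|_t\le Cs\,\|z\|_{t'}\quad\text{when }\tfrac1t=\tfrac1{t'}+\tfrac1s\le1.\tag{3}$$
We also have $T_k\le d^kP_k$ entrywise.

### C. Cavity fields

Let $H$ be the set of queried edges, in both orientations, so that $\langle1_H\rangle\le\rho$. Put $\psi(z)=\min(z,z^4)$. The next statement collects what the lower bounds need from a strategy. The quantity $q^{(r)}_e$ measures the information that reaches $e$ from distance $r$.

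**Proposition 1.** Suppose $d\lambda^2\le1-\Delta<1$. For every strategy there are functions $q^{(r)}\ge0$ with $q^{(0)}\le C$ and $\|q^{(r)}\|_4\le Cd^r$ that satisfy the following. Write $h^{(r)}=1_Hq^{(r)}$ and $Y=T_kq^{(r-k)}$, where $\omega=\mu_2$ for non-adaptive strategies and $\omega=\Theta^2$ otherwise. For $0\le J\le r$, $1\le k\le r$, $x>0$ and $s\ge2$,
$$q^{(r)}\le\sum_{j<J}(1-\Delta)^jP_jh^{(r-j)}+(1-\Delta)^JP_Jq^{(r-J)},\tag{4}$$
$$\langle1\{q^{(r)}>x\}\rangle\le C\langle\psi(Y/x)\rangle+o(1),\tag{5}$$
$$\langle(q^{(r)}-Cs^4x)_+^2\rangle\le C\langle Y^21\{Y>x\}\rangle+Cs^8x^2e^{-s}+o(1).\tag{6}$$
If $\|q^{(r)}\|_2\le b_r$ for some numbers $b_r\to0$, then $m=o(1)$.

*Proof.* The depth-$r$ *cone* of $e=(u,v)$ is the union of the non-backtracking walks $(e_0=e,\dots,e_j)$ with $j\le r$. The edge $e_j$ has *level* $j$. We call $u$ the foot, the heads of level-$r$ edges the terminals, and the other nodes interior. Only $o(n)$ cones fail to be trees, and on these all quantities below are set to zero.

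Let $t_f=\Theta_f$ if $f$ has been queried, and $t_f=\lambda$ otherwise. Define
$$g_e^{(r)}=\operatorname{atanh}(t_e\nu_e^{(r)}),\qquad\nu_e^{(r)}=\tanh\sum_{f\text{ at level }1}g_f^{(r-1)},\qquad\nu_e^{(0)}=\sigma_v.$$
The map $z\mapsto\operatorname{atanh}(t\tanh z)$ is $|t|$-Lipschitz.

*Markov property.* We follow [3]. Take a cone or ball that is a tree of bounded size. Condition on $G$, the strategy's randomness, the non-interior spins and the outside marks. By (1), the remaining variables have their conditional tree law, multiplied by a factor from non-edges. That factor is constant up to $1+o(1)$ when the non-interior spins sum to $O(n^{2/3})$, which holds with high probability. Conditioning also on an initial segment of queries and answers only fixes the revealed marks, because each query is determined by earlier answers.

Apply this to the ball of radius $r+1$ about $v$. The conditional mean of $\sigma_v$ is $M_v+o(1)$, where $M_v=\tanh\sum_{e\text{ out of }v}g_e^{(r)}$. The variables $\hat\sigma_v(\sigma_v-M_v)$ for disjoint balls are therefore asymptotically orthogonal. This gives
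$$m\le\langle|g^{(r)}|\rangle+o(1).\tag{7}$$

*Non-adaptive strategies.* Put $w=\mu_2$ on $H$ and $w=\lambda^2$ elsewhere, and define
$$q_e^{(r)}=\sum_{r\text{-paths from }e}w_{e_0}\cdots w_{e_{r-1}}.\tag{8}$$
Stopping each path at its first edge in $H$ gives (4). Since $q^{(r)}\le Y$ pointwise, (5) and (6) hold too.

For the last assertion we use a consequence of [12]. On a tree with edge correlations $t_f$, the posterior mean of the root given a set of spins has second moment at most $2\sum\prod t_f^2$, summed over the paths to those spins.

First apply the Markov property, without queries, to a ball of radius $R\gg r$ containing the cone. The spins on the cone have their tree law, tilted by fields at the foot and the terminals. Since $d\lambda^2<1$, the bound just quoted makes these fields vanish as $R\to\infty$. Thus, given $G$ alone, the spins and marks on the cone asymptotically have their tree law.

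The set $H$ depends only on $G$ and independent randomness. A second use of the quoted bound therefore gives $\mathbb E\langle(g^{(r)})^2\rangle\le C\,\mathbb E\langle q^{(r)}\rangle+o(1)$. Since $\langle q^{(r)}\rangle$ is uniformly integrable, (7) finishes this case.

*Adaptive strategies on a tree.* Order the nodes uniformly at random. In a cone, start with no queries and with $\nu^{(0)}=0$ at each terminal. Reveal the terminal spins in order, and then the queried marks in the order of querying. Define
$$q_e^{(r)}=\sum_{\text{steps}}\ \max_{\text{outcomes of the step}}\big(\text{change in }g_e^{(r)}\big)^2.$$
This is at most $C$ times the size of the cone. Each step changes at most one field at each level. So for $e\notin H$ we have $q_e^{(r)}\le\lambda^2\sum_fq_f^{(r-1)}$, and (4) follows.

A *tree strategy* chooses queries using the shape of the cone, the order, the spins of the foot and terminals, and earlier answers. We first prove (5) and (6) in expectation for tree strategies. Work under the law in which $\sigma_u$ and $\Theta_e$ are independent of each other and of the rest. The true law has density $1+\Theta_e\sigma_u\sigma_v\in[\pi,2]$ with respect to this one, so the change costs only constant factors.

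Let $\mathcal F_i$ be the information after step $i$. Then $X_i=t_e\nu_e=\mathbb E[\Theta_e\sigma_v\mid\mathcal F_i]$ is a martingale starting at zero. For such a martingale, let $[X]$ be the sum of squared increments and $V(X)$ the sum of their conditional variances. For $t\ge2$, the square function inequalities [13] state that
$$\|X_{\rm end}\|_{L^t}\le Ct\,\|[X]^{1/2}\|_{L^t},\qquad\|V(X)^{1/2}\|_{L^t}\le Ct\,\|X_{\rm end}\|_{L^t}.\tag{9}$$
Increments of $X$ and of $g_e$ are comparable, and each outcome has conditional probability at least $c$. Therefore
$$q_e\le C\,V(X),\qquad\mathbb Eg_e^2\le C\,\mathbb Eq_e.\tag{10}$$

Now enlarge the filtration by revealing all marks at levels below $k$ from the start. Let $N$ be the posterior mean of $\sigma_v$ in the enlarged filtration. Let $Y_i$ be the running value of $Y_e$ after step $i$. It is predictable, because $q$ takes a maximum over outcomes. The Lipschitz bound gives $(N_i-N_{i-1})^2\le Y_i-Y_{i-1}$.

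Split $N=N'+N''$, where $N'$ collects the increments with $Y_i\le x$. Then $[N']\le\min(Y,x)$ and $[N'']\le Y1\{Y>x\}$. Moreover $X=X'+X''$, where $X'_i=\mathbb E[\Theta_eN'_{\rm end}\mid\mathcal F_i]$ and $X''$ is defined likewise. By (9) and (10), we have $q_e\le q'+q''$, where for all $s\ge1$
$$\|q'\|_{L^s}\le Cs^4\|\min(Y,x)\|_{L^s},\qquad\|q''\|_{L^s}\le Cs^4\|Y1\{Y>x\}\|_{L^s}.$$
Markov's inequality, with exponent $4$ for $q'$ and $1$ for $q''$, gives (5) in expectation. For (6), use exponent $2$ for $q''$, together with $(q'-z)_+^2\le(q')^s/z^{s-2}$ at $z=eCs^4x$.

*Transfer to the graph.* Let $\Phi$ be a function of a cone, its order, spins and marks, and its list of queries, polynomially bounded in the size of the cone. Suppose $\mathbb E\Phi\le0$ for every tree strategy. We claim that $\langle\Phi\rangle\le o(1)$ for every strategy on $G$.

For a list of queries and answers, let $U$ be the largest conditional mean of $\Phi$ that a tree strategy can reach from that list. Then $U(\emptyset)$ is a local function with nonpositive mean, so $\langle U(\emptyset)\rangle\le o(1)$.

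If the $i$th query on $G$ falls in the cone of $e$, let $D_{e,i}$ be the new value of $U_e$ minus its conditional mean under the tree law. Otherwise put $D_{e,i}=0$. Add one final term, equal to $\Phi_e$ minus its tree conditional mean given the final list. Since $U$ dominates the expected result of stopping and of any further query,
$$\Phi_e-U_e(\emptyset)\le\sum_iD_{e,i}.$$

For cones of bounded size, this sum has boundedly many nonzero terms, all bounded. Consider node-disjoint cones $e,e'$ and $i\le i'$. Either $D_{e,i}D_{e',i'}=0$, or $D_{e,i}$ is determined by the conditioning in the Markov property for $e'$ before step $i'$. Under that conditioning, $D_{e',i'}$ has mean $o(1)$. The sums are thus asymptotically orthogonal, and their average is $o(1)$. Large cones contribute arbitrarily little as the size cutoff grows. This proves the claim.

The claim transfers (5), (6) and the second bound in (10) to $G$. With (7), this completes the proof. $\square$

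## III. Weak Constraints

### A. Small sets of edges

We first show that $T_k$ contracts functions with small support. On a tree one would cut each path at its highest node, as in Haagerup's inequality [14]. Small subgraphs of $G$ have an order that serves the same purpose. The deterministic part of the next lemma is a weak form of a bound of Lin and Ossona de Mendez [15].

**Lemma 2.** There is $a_0$ such that, for each $k\ge1$, every subgraph $G'$ with at most $e^{-a_0k}n$ nodes has an order with the following property. Let $R_j(v)$ be the set of nodes $o$ that are least on some path in $G'$ from $v$ to $o$ with at most $j$ edges. Then $|R_j(v)|\le(j+1)^2$ for all $v$ and $j\le k$.

*Proof.* The expected number of $s$-sets spanning more than $(1+\frac1{9k})s$ edges is at most $[e^3d^2(s/n)^{1/(9k)}]^s$. For large $a_0$, its sum over $s\le e^{-a_0k}n$ tends to zero.

Take a subgraph on $s$ such nodes, with minimum degree at least two and no cycle component. Its edges split into maximal paths whose inner nodes have degree two. There are at most $\frac32\sum_v(\deg v-2)\le s/(3k)$ of these, so one has at least $2k+1$ edges.

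We can therefore dismantle $G'$ by repeatedly removing a piece. A piece is a node of degree at most one, a cycle component, or the inner nodes of such a long path. Make nodes removed later smaller.

A path with at most $k$ edges between survivors avoids the removed piece. At most $2j+1$ elements of $R_j(v)$ lie in the piece of $v$, since a path leaving the piece for a survivor meets a smaller node. All the others lie in $R_{j-1}(v')$, where $v'$ is the unique attachment node within $k$ steps along the piece. Induction gives $|R_j(v)|\le2j+1+j^2$. $\square$

**Lemma 3.** There is $a_1$ with the following property. Fix $p>2$, $k,M\ge1$ and $j,\ell\ge0$. Simultaneously for all $y,z\ge0$ such that the support of $z$ has density at most $e^{-a_1k}$,
$$\langle W_j^*y\cdot T_k(W_\ell z)\rangle\le CMk^3\gamma^{k/2}\|y\|_2\|z\|_2+C^ke^{-c\sqrt M}\|W_j^*y\|_2\|W_\ell z\|_p.\tag{11}$$
The constants may depend on $p$. In particular, taking $j=\ell=0$,
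$$\|T_kz\|_2\le CMk^3\gamma^{k/2}\|z\|_2+C^ke^{-c\sqrt M}\|z\|_p.\tag{12}$$

*Proof.* For a node $o$ and $W\in\{W_j,W_\ell\}$, put
$$F_i(o)=\sum\omega_{f_0}^2\cdots\omega_{f_{i-1}}^2W(f_i)^2,$$
summed over $i$-paths starting at $o$. Call $o$ *good* if its ball of radius $k+1$ is a tree and $F_i(o)\le M\gamma^i$ for all $i<k$ and both choices of $W$.

On the limit tree, all relevant values of $W$ are at most $\sqrt M$, except with probability $C^ke^{-c\sqrt M}$. Bound one factor $W(f_i)$ in this way. The remaining sum, divided by $d\gamma^i$, has an exponential tail by Lemma 1, with $a=\omega^2/\gamma$ and $\xi$ distributed as $W_{j+1}$ or $W_{\ell+1}$. So the fraction of bad nodes is at most $C^ke^{-c\sqrt M}$.

By Cauchy–Schwarz, the set $E$ of last edges of $k$-paths with a bad inner node has a density bound of the same form. Apply (3) to $1_EW_\ell z$ with $t=2<t'<p$, and then Hölder's inequality. This bounds the contribution of those paths by the second term of (11).

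Let $G'$ be the union of the $k$-paths ending in the support of $z$. It has at most $C(k+2)d^ke^{-a_1k/2}n$ nodes, so Lemma 2 applies for large $a_1$. Cut each remaining path at its least inner node $o$, leaving $i$ weighted edges on one side and $k-1-i$ on the other.

For fixed $o$ and $i$, each half is determined by its outermost edge. Cauchy–Schwarz on each side bounds the contribution by
$$\frac{M\gamma^{(k-1)/2}}n\Big(\sum_{e:\,o\in R_k({\rm head}\,e)}y_e^2\Big)^{1/2}\Big(\sum_{f:\,o\in R_k({\rm tail}\,f)}z_f^2\Big)^{1/2}.$$
Sum over $o$ using Cauchy–Schwarz and $|R_k|\le(k+1)^2$. Summing over the $k$ values of $i$ gives the first term. $\square$

### B. Delocalization

The next lemma says that information cannot concentrate on few edges. Call a nonnegative family $q^{(r)}$ *regular* if it satisfies (5) and $\|q^{(r)}\|_4\le Cd^r$.

**Lemma 4.** There are constants $p\in(2,3)$, $\eta<1$ and $c_1>0$ such that every regular family has the following property. If $b\ge\eta^r$ and $\|q^{(r-k)}\|_2\le b\eta^{-k}$ for $1\le k\le r$, then $\|q^{(r)}\|_p\le Cb$. If also $\langle q^{(r)}\rangle\le c_1b$, then $\|q^{(r)}\|_2\le b$.

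*Proof.* Choose $a\ge2a_1$ with $d^4e^{-2a/5}\le\gamma^{1/2}$, and put $\delta=e^{-ak}$. Suppose $z\ge0$ and $\langle z^2\rangle\le\delta$. Split $z=z_1+z_2+z_3$ according to whether $z\le\delta^{1/4}$, $\delta^{1/4}<z\le1/\delta$, or $z>1/\delta$.

Both $\|z_1\|_5^4$ and $\|z_3\|_{5/4}$ are at most $\delta^{7/5}$. By (3),
$$\langle(T_kz_1)^4\rangle+\langle T_kz_3\rangle\le Cd^{4k}\delta^{7/5}\le C\gamma^{k/2}\delta.$$
The support of $z_2$ has density at most $\delta^{1/2}$, and $\|z_2\|_4\le\delta^{-1/4}$. So (12), with exponent $4$ and $M=k^4$, gives $\langle(T_kz_2)^2\rangle\le C\gamma^{k/2}\delta$. Since $\psi(z)\le\min(z,z^2,z^4)$ and $\psi(3z)\le81\psi(z)$,
$$\langle\psi(T_kz)\rangle\le C\gamma^{k/2}e^{-ak}.$$

Put $x_k=b(e^{a/2}/\eta)^k$ and take $z=q^{(r-k)}/x_k$. By (5), the set $\{q^{(r)}>x_k\}$ has density at most $C\gamma^{k/2}e^{-ak}$ for $k\le r$. Values above $x_r$ contribute at most $Cd^{4r}x_r^{p-4}$ to $\langle(q^{(r)})^p\rangle$, and $x_r\ge e^{ar/2}$. Hence
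$$\langle(q^{(r)})^p\rangle\le Cb^p\sum_{k=0}^r\big[(e^{a/2}/\eta)^p\gamma^{1/2}e^{-a}\big]^k.$$
The bracket is less than one for $p$ near $2$ and $\eta$ near $1$. The last assertion follows by interpolation between exponents $1$ and $p$. $\square$

From now on, $p$ and $\eta$ are these constants.

**Corollary 1.** If $y\ge0$, $\|y\|_5\le B$ and $\langle yW_i\rangle\le\alpha$ for all $i\le j$, then $\|P_j^*y\|_2\le C\alpha+B\eta^j$.

*Proof.* Scale so that $B=1$. After reversing edges, the family $P_i^*y$ is regular with $\omega=1/d$, by (3) and $P_r\le P_kP_{r-k}$. Its means are $\langle yW_i\rangle$. Apply Lemma 4 inductively with $b=\alpha/c_1+\eta^i$. $\square$

### C. Lower bounds in Theorem 1

We use only $d\lambda^2\le1-\Delta$, so we may take $\Delta$ small. Let $\Delta^2\le\rho\le\Delta$ and set
$$J=\lceil L^2\rceil,\qquad b_r=A(1-\Delta/2)^r,\qquad\varepsilon=L^{C_2}\sqrt\rho.$$
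For the budgets in the theorem, we prove by induction on $r$ that
$$\|h^{(r)}\|_2\le\varepsilon b_r,\qquad\langle W_j^*h^{(r)}\rangle\le\tfrac14c_1\Delta b_r\ \text{ for each }j,\qquad\|q^{(r)}\|_2\le b_r.\tag{13}$$
Proposition 1 then gives $m=o(1)$.

Choose $A$, depending on $\Delta$, so large that (13) holds for $r\le2J$. Let $r>2J$ and $b=b_r$. We have $b_{r-i}\le2b$ for $i\le2J$. Lemma 4 gives $\|q^{(i)}\|_p\le Cb_i$ for all $i\le r$.

**Step 1: the first bound.** For $1\le k\le J$, (4) gives
$$q^{(r-k)}\le U_k+u,\qquad U_k=\sum_{j<J}P_jh^{(r-k-j)},\qquad u=P_Jq^{(r-k-J)}.$$
Apply (3) with $t=2$ and $s=L$. Interpolation between exponents $2$ and $p$ bounds the resulting norm of each $h$ by $C\varepsilon^{1-C/L}b$. This is at most $C\varepsilon b$, because $\varepsilon\ge\Delta$. Thus
$$\|U_k\|_2\le CL^3\varepsilon b.\tag{14}$$

Define $\alpha$ by $\alpha^{1/2-1/p}=\Delta^2$. By (2) and Corollary 1, every set $E$ of density at most $\alpha$ has $\langle1_Eu\rangle\le CL\alpha b$. So $u\le CLb$ outside a set $E$ of density at most $\alpha$. On that set, Hölder's inequality gives $\|1_Eq^{(r-k)}\|_2\le C\Delta^2b$.

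Let $z$ be the restriction of $q^{(r-k)}$ to the edges where it exceeds twice this bound on $u$. Then $z\le2U_k+1_Eq^{(r-k)}$. Hence $\|z\|_2\le CL^3\varepsilon b$, and the support of $z$ has density at most $\sqrt\Delta$.

Take $k=\lceil C_1\log L\rceil$. By (12) with $M=L^4$,
$$\|T_kz\|_2\le CL^8\gamma^{k/2}\varepsilon b+\Delta^2b.$$
Also $Y=T_kq^{(r-k)}\le CLbd^kW_k+T_kz$. With $x=2CL^3d^kb$, it follows that
$$Y1\{Y>x\}\le2T_kz+2CLbd^kW_k1\{W_k>L^2\}.$$
The last term has $2$-norm at most $\Delta^2b$. Now (6), with $s=J$, gives
$$\|h^{(r)}\|_2\le CL^{11}d^k\sqrt\rho\,b+CL^8\gamma^{k/2}\varepsilon b+C\Delta^2b.$$
For small $\Delta$, the constants $C$ do not depend on $C_1$ or $C_2$. Choose $C_1$ to make the second term at most $\varepsilon b/3$, and then $C_2$ to do the same for the first. This proves the first bound in (13).

**Step 2: the second bound, adaptive case.** By (2) and Step 1,
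$$\langle W_j^*h^{(r)}\rangle\le\|1_HW_j^*\|_2\,\|h^{(r)}\|_2\le CL^{C_2+1}\rho b.$$
This suffices for $\rho=\Delta/L^{C_2+2}$.

**Step 3: the second bound, non-adaptive case.** Now take $k=\lceil C_3\log L\rceil$. Consider a path in (8) starting in $H$. If one of $e_k,\dots,e_{k+J-1}$ lies in $H$, cut at the first such edge. Otherwise cut at the last edge $e_i\in H$ with $i<k$. On $H$, this gives
$$q^{(r)}\le T_kU_k+d\sum_{i<k}T_i\big(1_HP_{k+J-i}\,q^{(r-k-J)}\big).\tag{15}$$

Pair this with $y=1_HW_j^*$. By (2) and the reversed form of (12) with $M=L^4$,
$$\|T_k^*y\|_2\le CL^6\gamma^{k/2}\sqrt\rho+\Delta^2.$$
With (14), the first term of (15) contributes at most $\rho b$ for large $C_3$.

For the other terms, put $y_i=1_HT_i^*y$. Then $\|y_i\|_5\le Cd^k$ by (3). For each $\ell$,
$$\langle y_iW_\ell\rangle=\langle W_j^*1_H\cdot T_i(W_\ell1_H)\rangle\le CL^2(i+1)^3\gamma^{i/2}\rho+\Delta^3.$$
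For $i=0$ this follows from (2). For $i\ge1$ it is (11), with $M$ a large constant multiple of $L^2$.

By Corollary 1, $\|P^*_{k+J-i}y_i\|_2$ is at most a constant times the same bound, since $d^k\eta^J\le\Delta^3$. Multiply by $\|q^{(r-k-J)}\|_2\le2b$ and sum over $i$. We obtain
$$\langle W_j^*h^{(r)}\rangle\le CL^2\rho b.$$
This suffices for $\rho=c\Delta/L^2$.

**Step 4: the third bound.** Average (4), taking its parameter $J$ equal to $r$:
$$\langle q^{(r)}\rangle\le\frac{c_1\Delta b}4\sum_{j\ge0}\Big(\frac{1-\Delta}{1-\Delta/2}\Big)^j+C(1-\Delta)^r\le\Big(\frac{c_1}2+\frac CA\Big)b\le c_1b.$$
Lemma 4 gives $\|q^{(r)}\|_2\le b$. This closes the induction and proves both lower bounds. $\square$

### D. Upper bound in Theorem 1

Set aside each edge independently with probability $\Delta$, forming a test graph $G_2$. The remaining graph $G_1$ has mean degree $d'=(1-\Delta)d$. Put
$$D=\Big\lfloor\frac L{4\log L}\Big\rfloor,\qquad p_D=\mathbb P({\rm Poisson}(d')=D),\qquad\vartheta=\frac{3d\Delta}{(\mu_2-\lambda^2)p_D^2D^2}.$$
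Since $p_D\ge e^{-d}\Delta^{1/4}$, we have $\vartheta\le1$ for small $\Delta$.

Call a node *big* if it has degree $D+1$ in $G_1$. Query each edge of $G_1$ between big nodes with probability $\vartheta$. The budget used tends to $d'\vartheta p_D^2\le C\Delta(\log L)^2/L^2$.

On the limit tree, the products $\prod t_f^2$ along paths form a weighted branching process with two types, big and other. Let $p_i$ be the probability of type $i$ and $n_i$ its mean number of children. The mean matrix is $(n_iw_{ij}p_j)$. Here $w_{ij}=\lambda^2$, with an extra $\vartheta(\mu_2-\lambda^2)$ when both types are big. Symmetrize this matrix and test it on the unit vector $(\sqrt{n_ip_i/d'})$. Its Perron eigenvalue satisfies
$$\Lambda\ge d'\lambda^2+\vartheta(\mu_2-\lambda^2)(p_DD)^2/d'\ge1+\Delta.$$

In the rest of this proof, constants may depend on $\Delta$ but not on $r$. Suppose first that the spins are known on a random set $S$, containing each node with probability $\epsilon=\Lambda^{-r}$. We use the usual second moment argument (see [12], and [16] for few revealed labels). Let
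$$f_v=\sum_{x\in S,\ {\rm dist}(v,x)=r}\sigma_x\prod_{e\text{ on the path from }v\text{ to }x}t_e,$$
and set $f_v=0$ if the neighborhood is not a tree.

On the tree, $\mathbb E\sigma_vf_v\ge c\epsilon\Lambda^r=c$. In $\mathbb Ef_v^2$, a pair of paths contributes the product of $t_e^2$ over their union. Grouping pairs by their branching depth gives
$$\mathbb Ef_v^2\le C\epsilon\Lambda^r+C\epsilon^2\sum_{j<r}\Lambda^{2r-j}\le C.$$
Let $\tau_v$ be $f_v/B$ clipped to $[-1,1]$. Since $|f_v-B\tau_v|\le f_v^2/B$, a large constant $B$ gives $n^{-1}\sum_v\tau_v\sigma_v\ge c_2>0$ on the graph.

The spins on $S$ are in fact unknown, so try all assignments. This gives at most $2^{2\epsilon n}$ candidates $\tau$. Score them by
$$Q(\tau)=\sum_{uv\notin G_1}\tau_u\tau_v\big(1\{uv\in G_2\}-\Delta d/n\big).$$
Given $\sigma$, $G_1$ and the candidates, the summands are independent, and $Q$ has mean $\frac{\Delta d\lambda}{2n}(\sum_v\tau_v\sigma_v)^2+O(1)$. By Bernstein's inequality, all scores lie within $C\sqrt\epsilon\,n$ of their means.

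For large $r$, the maximizer of $|Q|$ therefore has $|\sum_v\tau_v\sigma_v|\ge c_2n/2$. Drawing $\hat\sigma_v$ independently with mean $\tau_v$ detects the clusters. $\square$

## IV. Clustering with Strong Constraints

We prove Theorem 2 by labeling a few large trees and comparing them through edges between their leaves. Fix $\rho>0$. Constants here may depend on everything except the depth parameter $g$ below.

Make each node a *port* with probability $\zeta$, and put $d'=(1-\zeta)d$. Choose $\zeta$ so that $d\zeta^2\le\rho/2$ and the assumed inequality still holds with $d'$.

A *block* is a path of $\ell$ edges avoiding ports. Given a rule for accepting blocks, put
$$N_1=d'^{\,\ell}\,\mathbb P(\text{accepted}),\qquad N_2=d'^{\,\ell}\,\mathbb E\big[\textstyle\prod\Theta^2;\ \text{accepted}\big].$$
We need $N_2^2>N_1$, which implies $N_1\ge N_2>1$.

In the non-adaptive case, take $\ell=1$ and accept every block. Then $N_2^2/N_1=d'\mu_2^2>1$.

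In the adaptive case, accept blocks with $|\prod\Theta|=t$. This product takes at most $(\ell+1)^{|{\rm supp}\,\mu|}$ values. So for large $\ell$ and a suitable $t$,
$$N_2^2/N_1=N_1t^4\ge(d'\mu_4)^\ell/(\ell+1)^{|{\rm supp}\,\mu|}>1.$$

Make each non-port a *root* with probability $\beta=c_0N_1^{-g}$. From each root, explore $g$ generations of blocks, querying their edges and continuing only from accepted ones. Then query the edges from the last generation to ports, and all edges between ports. The budget is at most $Cc_0+d\zeta^2<\rho$ for small $c_0$.

A *spoke* runs from a root through $g$ accepted blocks and then along one edge to a port. If exactly one spoke ends at the port $x$, let $o(x)$ be its root and $a_x$ the product of its marks. Put $a_x=0$ for all other nodes.

View the limit tree from a port. Let $Z$ count the paths that would be spokes if their far end were a root, and let $F$ be the sum of their squared mark products. Their means are $d'N_1^g$ and $d'\mu_2N_2^g$.

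Let $F_g$ be the sum corresponding to $F$ without the port edge. Splitting at the first block gives $\mathbb EF_g^2\le CN_2^{2g}+N_2\mathbb EF_{g-1}^2$. Thus $\mathbb EF^2\le CN_2^{2g}$, and likewise $\mathbb EZ^2\le CN_1^{2g}$. For small $c_0$,
$$\mathbb Ea_x^2\ge\beta\,\mathbb E[F(1-\beta Z)]\ge c\beta N_2^g.$$
By local convergence, $n^{-1}\sum_xa_x^2$ and $n^{-1}\sum_xa_x\sigma_x\sigma_{o(x)}$ have the same limit $v$. It satisfies
$$v^2/\beta\ge c\,(N_2^2/N_1)^g\longrightarrow\infty\quad\text{as }g\to\infty.\tag{16}$$

We decode in the manner of [17]. For sign vectors $\tau,\tau'$ on the roots, define
$$Q(\tau,\tau')=\sum_{x\ne y}\tau_{o(x)}\tau'_{o(y)}a_xa_y\big(\Theta_{xy}1\{xy\in G\}-d\lambda/n\big),\qquad X(\tau)=\sum_x\tau_{o(x)}a_x\sigma_x.$$
Spokes do not use edges between ports. Given everything else, those edges are independent, and $Q$ has mean $d\mu_2X(\tau)X(\tau')/n+O(1)$ and variance at most $Cv^2n$.

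There are at most $2\beta n$ roots. By Bernstein's inequality, all values of $Q$ lie within $C(v\sqrt\beta+\beta)n$ of their means. By (16), this is an arbitrarily small fraction of $v^2n$ for large $g$. Taking the true root spins shows that $\max Q\ge d\mu_2v^2n/2$.

The algorithm of Alon and Naor [18] maximizes a bilinear form over sign vectors within an absolute constant factor, in polynomial time. Its output thus satisfies $|X(\tau)X(\tau')|\ge cv^2n^2$, and so $|X(\tau)|\ge cv^2n$. Draw $\hat\sigma_x$ independently with mean $\tau_{o(x)}a_x$, or with mean zero if $a_x=0$. This detects the clusters. $\square$

## V. Discussion

For noisy constraints on edges, the answer to the selection question of [1] depends on the quality of the source. Take $d=4$, as in the figures of [1], with $p_{in}$ just below the threshold value $3/4$. For a source that errs with a fixed probability, $d\mu_2^2=1$ at an error rate of about $0.184$, and $d\mu_4=1$ at about $0.254$.

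Below the first rate, any positive budget suffices. Between the two rates, any positive budget suffices with adaptation, while edges fixed in advance need density $\Delta/L^{2+o(1)}$. Above the second rate, random labeling is within a polylogarithmic factor of every strategy.

Several questions remain. We have not treated equality in either moment condition. The bounds in Theorem 1(a) differ by a factor $(\log L)^2$, and the decoder for its upper bound takes exponential time. We also do not know whether the adaptive exponent in Theorem 1(b) equals two. Finally, the lower bounds use the fact that small subgraphs of $G$ are nearly forests, so they do not cover queries on arbitrary pairs of nodes.
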